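\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Ls}{\mathcal L^\sigma}

\title{A Short Proof of Mean-Square Approximation by Kantorovich-Type Stochastic Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saini and Singh introduced Kantorovich-type stochastic neural network operators (K-SNNOs) and stated that they converge in mean square, at every time, to any process with a square-integrable kernel, with a rate for Lipschitz kernels. As printed, these statements are false: the defining sum needs two indices, and exceptional times must be allowed. We derive the corrected statements from a single application of Jensen's inequality, using no earlier result on neural network operators. For every square-integrable kernel, convergence holds in the time-integrated sense, at almost every time, and at every time of mean-square continuity. Under the hypotheses of the original rate theorem, the process agrees at almost every time with a mean-square continuous process, and for that process the full claimed rate holds uniformly in time. Examples show that both corrections are necessary.
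\end{abstract}

\noindent\textbf{Keywords:} Stochastic neuron, Kantorovich operators, mean-square approximation, Lebesgue point.\\
\textbf{MSC Classification:} 41A25, 41A30, 41A35, 60G12.

\section{Introduction}

A feed-forward neural network with one hidden layer of sigmoidal units can approximate any continuous function on a cube~\cite{cybenko}. Neural network operators (NNOs), which go back to Cardaliaguet and Euvrard~\cite{CE}, make such approximations explicit. Costarelli and Spigler~\cite{CS} introduced the Kantorovich NNOs $\mathbf K_n$, whose coefficients are local averages, and proved their convergence in $L^p$. Rates in $L^p$ were later obtained through $K$-functionals~\cite{CV19,CCK} and the Hardy--Littlewood maximal inequality~\cite{CP}. Anastassiou~\cite{A} treated functions with values in a Banach space.

\medskip
For random signals, Belli \textit{et al.}~\cite{belli} observed that a process
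\begin{equation}\label{eq:rep}
X_t=\int_\T\zeta(t,s)\,dY_s,\qquad t\in\T=[c,d],
\end{equation}
can be approximated by replacing its kernel $\zeta$ with a network and using the isometry of the stochastic integral. Saini and Singh~\cite{SS} combined this idea with $\mathbf K_n$ to define the K-SNNOs $\X_n$. Their Theorems 3.4 and 3.5 assert the following.
\begin{enumerate}
\item[(A)] If $\zeta\in L^2(\T^2)$, then $E|\X_n(t)-X_t|^2\to0$ for every $t\in\T$.
\item[(B)] If $\zeta\in Lip_2(u)$ and the activation satisfies a moment condition, then this error is $\mathcal O(n^{-\mu})$. The condition and the exponent $\mu$ are recalled in Corollary~\ref{cor}.
\end{enumerate}

Neither assertion can be proved exactly as printed, for two reasons. First, Definition 3.3 of \cite{SS} sums only over the diagonal cells of $\T^2$, and that operator fails even for $\zeta(t,s)=t-s$ (Example~\ref{ex:diag}). The proof of (A) there identifies it with $\int_\T\mathbf K_n(\zeta,t,s)\,dY_s$, which is a sum over all cells. We adopt this second definition. Second, the $L^2$ theorem of \cite{CS}, on which that proof rests, controls only the integral of the error over $t$. At an individual time, $\X_n(t)$ may have no limit at all (Example~\ref{ex:jump}).

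\medskip
In the present paper we prove (A) at every mean-square Lebesgue point, hence almost everywhere, and in integrated form, with no further assumption on $\zeta$. We prove (B) with its full exponent, uniformly in $t$, after changing $X$ on a null set of times. For a mean-square continuous process, both statements therefore hold at every $t$, with no change to $X$.

Everything follows from one inequality, Lemma~\ref{lem:main}. It replaces the appeal to \cite{CS} in (A). In (B), it replaces the shifted cell averages and the near and far estimates of \cite{SS}, a scheme also found in \cite{CV14}. We need no variance estimates for individual neurons, discrete moments or $K$-functionals.

The tools are classical. Dominating a summation kernel by a decreasing convolution kernel is the method of Kelly, Kon and Raphael~\cite{KKR} for wavelet expansions, and the passage to Lebesgue points is the usual one for approximate identities~\cite[Chapter III]{stein}. The dyadic summation in Theorem~\ref{thm:rate} is the standard device behind Nikol'skii's embedding theorems~\cite{N}. Kantorovich networks are also viewed as positive integral operators by He~\cite{He}. Our contribution is the corrected statements and their short derivation by these means.

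\section{Preliminaries}

Let $c<d$, and let $Y$ have orthogonal increments with $E|Y_b-Y_a|^2=\lambda_Y^2|b-a|$, as in \cite{SS}. The basic example is the Wiener process $W$. By scaling we take $\lambda_Y=1$, so that~\cite[Chapter IX]{doob}
\begin{equation}\label{eq:iso}
E\Big|\int_\T f(s)\,dY_s\Big|^2=\int_\T|f(s)|^2\,ds,\qquad f\in L^2(\T).
\end{equation}
Throughout, $X$ is given by \eqref{eq:rep}, where $\zeta$ is square-integrable on $\T^2$, and $\zeta(t,\cdot)\in L^2(\T)$ for each $t$ so that $X_t$ is defined. The letter $C$ denotes constants that depend only on the activation function, except in the rate estimates, where they may also depend on $\zeta$ and $u$.

We use two standard facts of real analysis. Translation is continuous in $L^2(\R^m)$. If $g\in L^1(\R)$, then $\frac1{2r}\int_{t-r}^{t+r}g\to g(t)$ as $r\to0$ for almost every $t$ (Lebesgue's differentiation theorem).

A difference of two values of $\zeta$ is understood to be zero when either argument lies outside $\T^2$. With this convention, the usual $L^2$-modulus of continuity is
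\[
\mathcal W_2(\zeta,\delta)=\sup_{|h_1|,|h_2|\le\delta}\Big(\iint_{\T^2}|\zeta(t+h_1,s+h_2)-\zeta(t,s)|^2\,dt\,ds\Big)^{1/2}.
\]
It is bounded by $2\|\zeta\|_2$ and tends to $0$ with $\delta$. For $0<u\le1$, we write $\zeta\in Lip_2(u)$ if $\mathcal W_2(\zeta,\delta)=\mathcal O(\delta^u)$ as $\delta\to0$. By boundedness, such an estimate then holds for all $\delta>0$.

As in \cite{SS}, the activation $\sigma:\R\to\R$ is non-decreasing, has limits $0$ at $-\infty$ and $1$ at $+\infty$, and satisfies $\sigma(1)<1$ together with:
\begin{enumerate}
\item[(P1)] $\sigma(x)+\sigma(-x)=1$;
\item[(P2)] $\sigma\in C^2(\R)$, and $\sigma$ is concave on $[0,\infty)$;
\item[(P3)] $\sigma(-x)=\mathcal O(x^{-1-\gamma})$ as $x\to+\infty$, for some $\gamma>0$.
\end{enumerate}
Put
\[
\Ls(x)=\tfrac12[\sigma(x+1)-\sigma(x-1)]=\tfrac12\int_{x-1}^{x+1}\sigma'(y)\,dy,
\qquad \psi(x)=(1+|x|)^{-2-\gamma}.
\]

\begin{definition}[\cite{CS}]
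For an integer $n\ge2/(d-c)$, let $J_n=\{\lceil nc\rceil,\dots,\lfloor nd\rfloor-1\}$ and $I_j=[\frac jn,\frac{j+1}n)$. For $j,l\in J_n$ and $t\in\T$, set
\[
w_j(t)=\frac{\Ls(nt-j)}{\sum_{i\in J_n}\Ls(nt-i)},\qquad
\zeta_{jl}=n^2\iint_{I_j\times I_l}\zeta(a,b)\,da\,db.
\]
The bivariate Kantorovich NNO is $\mathbf K_n(\zeta,t,s)=\sum_{j,l\in J_n}\zeta_{jl}\,w_j(t)w_l(s)$.
\end{definition}

Equivalently,
\begin{equation}\label{eq:kernel}
\mathbf K_n(\zeta,t,s)=\iint_{\T^2}k_n(t,a)\,k_n(s,b)\,\zeta(a,b)\,da\,db,
\qquad k_n(t,a)=n\sum_{j\in J_n}w_j(t)\mathbf 1_{I_j}(a).
\end{equation}

\begin{lemma}\label{lem:kernel}
The weights $w_j$ are well defined and continuous, and each $k_n(t,\cdot)$ is a probability density on $\T$. For $t,\tau,a\in\T$ with $|t-\tau|\le1/n$,
\begin{equation}\label{eq:dom}
k_n(t,a)\le Cn\,\psi\big(n(a-\tau)\big).
\end{equation}
In particular, taking $\tau=t$ gives $\int_\T k_n(t,a)\,dt\le C$.
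\end{lemma}

\begin{proof}
The function $\sigma'\ge0$ is continuous, even, and non-increasing on $[0,\infty)$. Also $\sigma'(1)>0$, since otherwise $\sigma(1)=1$. Hence $\Ls$ has a positive minimum on $[-2,2]$. Some $i\in J_n$ satisfies $|nt-i|\le2$, so the denominator of $w_j(t)$ is at least this minimum. As $w_j\ge0$ and $\sum_jw_j=1$, the first assertions follow.

For $x>0$ we have $\frac x2\sigma'(x)\le\sigma(x)-\sigma(\frac x2)\le\sigma(-\frac x2)$, so $\sigma'\le C\psi$ by (P3). If $a\in I_j$, then $\Ls(nt-j)$ is an average of $\sigma'$ over points within distance $3$ of $n(\tau-a)$. Since $\psi$ is even and $\psi(x+y)\le4^{2+\gamma}\psi(x)$ for $|y|\le3$, we obtain \eqref{eq:dom}.
\end{proof}

\section{Kantorovich-type stochastic NNOs}

We first define the operators and prove the basic inequality. Convergence and rates are then read off from it.

\begin{definition}\label{def:op}
The stochastic neurons are $\phi_{jl}(t)=w_j(t)\int_\T w_l(s)\,dY_s$, and the K-SNNO of $X$ is
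\[
\X_n(t)=\sum_{j,l\in J_n}\zeta_{jl}\,\phi_{jl}(t)=\int_\T\mathbf K_n(\zeta,t,s)\,dY_s.
\]
\end{definition}

For $\tau\in\T$ and $h\in\R$, let
\begin{equation}\label{eq:Delta}
\Delta_\tau(h)=\int_\T|\zeta(\tau+h,s)-\zeta(\tau,s)|^2\,ds+\int_\T|\zeta(\tau,s+h)-\zeta(\tau,s)|^2\,ds,
\end{equation}
and put $B_n(\tau)=\int_\R\psi(x)\,\Delta_\tau(x/n)\,dx$. By Tonelli's theorem,
\begin{equation}\label{eq:intB}
\int_\T B_n(\tau)\,d\tau\le2\int_\R\psi(x)\,\mathcal W_2\big(\zeta,|x|/n\big)^2\,dx.
\end{equation}

\begin{lemma}\label{lem:main}
If $t,\tau\in\T$ and $|t-\tau|\le1/n$, then
\[
E|\X_n(t)-X_\tau|^2\le C\,B_n(\tau).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:iso}, and apply Jensen's inequality to the average \eqref{eq:kernel}:
\begin{align*}
E|\X_n(t)-X_\tau|^2
&\le\iiint_{\T^3}k_n(t,a)k_n(s,b)\,|\zeta(a,b)-\zeta(\tau,s)|^2\,da\,db\,ds\\
&\le C\iint_{\T^2}k_n(t,a)\,|\zeta(a,b)-\zeta(\tau,b)|^2\,da\,db
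+2\iint_{\T^2}k_n(s,b)\,|\zeta(\tau,b)-\zeta(\tau,s)|^2\,db\,ds.
\end{align*}
In the second line we inserted $\zeta(\tau,b)$, used $|p+q|^2\le2|p|^2+2|q|^2$, and integrated out $s$ in the first term and $a$ in the second. By \eqref{eq:dom}, $k_n(t,a)\le Cn\psi(n(a-\tau))$ and $k_n(s,b)\le Cn\psi(n(b-s))$. The substitutions $a=\tau+x/n$ in the first term and $b=s+x/n$ in the second give the claim.
\end{proof}

Call $t\in\T$ a \emph{mean-square Lebesgue point} of $X$ if
\begin{equation}\label{eq:leb}
\frac1{2r}\int_{\T\cap[t-r,t+r]}E|X_a-X_t|^2\,da\longrightarrow0\qquad(r\to0).
\end{equation}
Every point of mean-square continuity has this property, including an endpoint of $\T$.

\begin{theorem}\label{thm:conv}
For every process of the form \eqref{eq:rep}:
\begin{enumerate}
\item[(i)] $\int_\T E|\X_n(t)-X_t|^2\,dt\to0$;
\item[(ii)] $E|\X_n(t)-X_t|^2\to0$ at every mean-square Lebesgue point, and almost every $t\in\T$ is such a point.
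\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\tau=t$ in Lemma~\ref{lem:main}. The right side of \eqref{eq:intB} tends to $0$ by dominated convergence.

(ii) Let $t$ satisfy \eqref{eq:leb}, and put $G(r)=r^{-1}\int_{-r}^r\Delta_t(h)\,dh$. The first term of $\Delta_t(h)$ is $E|X_{t+h}-X_t|^2$ when $t+h\in\T$, and the second tends to $0$ with $h$ by continuity of translation. Hence $G(r)\to0$ as $r\to0$. Since $\Delta_t\in L^1(\R)$, the function $G$ is also bounded. Writing $\psi(x)=\int_{|x|}^\infty|\psi'(r)|\,dr$, we get
\[
B_n(t)=\int_0^\infty r|\psi'(r)|\,G(r/n)\,dr\longrightarrow0
\]
by dominated convergence, and Lemma~\ref{lem:main} applies.

That \eqref{eq:leb} holds almost everywhere is classical; we recall the argument. For $f$ in a countable dense subset of $L^2(\T)$, let $g_f(a)=\|\zeta(a,\cdot)-f\|_2^2$. Then $E|X_a-X_t|^2\le2g_f(a)+2g_f(t)$. By Lebesgue's theorem, for almost every $t$ the upper limit in \eqref{eq:leb} is at most $4\inf_fg_f(t)=0$.
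\end{proof}

We turn to quantitative estimates. The condition $2u<1+\gamma$ below is automatic when $\gamma>1$.

\begin{theorem}\label{thm:rate}
Let $\zeta\in Lip_2(u)$ with $2u<1+\gamma$.
\begin{enumerate}
\item[(i)] We have $\int_\T E|\X_n(t)-X_t|^2\,dt\le Cn^{-2u}$.
\item[(ii)] If $u>\frac12$, there is a mean-square continuous process $\widetilde X$ such that
\begin{equation}\label{eq:unif}
\sup_{t\in\T}E|\X_n(t)-\widetilde X_t|^2\le Cn^{1-2u}.
\end{equation}
Moreover, $\widetilde X_t=X_t$ in $L^2(\Omega)$ for almost every $t$, and for every $t$ at which $X$ is mean-square continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\int_\R\psi(x)|x|^{2u}\,dx<\infty$, inequality \eqref{eq:intB} gives $\int_\T B_n\le Cn^{-2u}$. Apply Lemma~\ref{lem:main} with $\tau=t$.

(ii) Fix $t\in\T$. The points $\tau\in\T$ with $|\tau-t|\le\frac1{2n}$ form an interval of length at least $\frac1{2n}$. For each of them, Lemma~\ref{lem:main} compares both $\X_n(t)$ and $\X_{2n}(t)$ with $X_\tau$. Averaging over $\tau$ gives
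\[
E|\X_{2n}(t)-\X_n(t)|^2\le Cn\int_\T\big(B_n(\tau)+B_{2n}(\tau)\big)\,d\tau\le Cn^{1-2u}.
\]
Take square roots and sum the geometric series along $n,2n,4n,\dots$. It follows that $\X_{2^kn}(t)$ converges in $L^2(\Omega)$ as $k\to\infty$, uniformly in $t$, to a limit $\widetilde X_t$ satisfying \eqref{eq:unif}. Each $\X_m$ is mean-square continuous, hence so is $\widetilde X$. By (i), $\widetilde X_t=X_t$ for almost every $t$, and thus on a dense set. Consequently $\widetilde X$ does not depend on $n$, and it agrees with $X$ wherever $X$ is mean-square continuous.
\end{proof}

The hypotheses of the next result are those of \cite[Theorem 3.5]{SS}, with $\beta$ and the range of integration as specified in its proof.

\begin{corollary}\label{cor}
Let $\zeta\in Lip_2(u)$. Suppose that $\alpha,\theta>0$, that $\beta=\gamma(1-\alpha)-1>0$, and that
\[
\int_0^{n^{-\alpha}}n^2\Ls(nx)\,x^{2u}\,dx=\mathcal O(n^{-\theta}).
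\]
Then Theorem~\ref{thm:rate}(ii) applies, and
\[
\sup_{t\in\T}E|\X_n(t)-\widetilde X_t|^2=\mathcal O(n^{-\mu}),\qquad\mu=\min\{\theta,\beta,2u\}.
\]
In particular, \textup{(B)} holds for almost every $t$, and uniformly on $\T$ if $X$ is mean-square continuous.
\end{corollary}

\begin{proof}
From $\beta>0$ we get $\alpha<1$ and $\gamma>1$, so $2u<1+\gamma$. The integral equals $n^{1-2u}\int_0^{n^{1-\alpha}}\Ls(y)y^{2u}\,dy$, which is at least a positive constant times $n^{1-2u}$. Therefore $0<\mu\le\theta\le2u-1$, and \eqref{eq:unif} gives the claim.
\end{proof}

No further times can be included: if $X_t\ne\widetilde X_t$ in $L^2(\Omega)$, then by \eqref{eq:unif} the error at $t$ has a positive limit.

\section{Examples and numerical validation}

This section is not needed for the proofs above. It shows that the changes made to (A) and (B) are necessary. We take $\T=[0,1]$, $Y=W$ and $\sigma(x)=(1+e^{-x})^{-1}$, which satisfies (P3) for every $\gamma>0$.

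\begin{example}[The diagonal sum fails]\label{ex:diag}
The operator printed in \cite[Definition 3.3]{SS} is
\[
\sum_{j\in J_n}\zeta_{jj}\int_\T\frac{\Ls(nt-j)\Ls(ns-j)}{\sum_{i\in J_n}\Ls(nt-i)\Ls(ns-i)}\,dW_s.
\]
For $\zeta(t,s)=t-s$, every $\zeta_{jj}$ vanishes by symmetry, so this operator is zero. Its mean-square error is $\int_0^1(t-s)^2\,ds\ge\frac1{12}$ for all $n$ and $t$. Yet the hypotheses of (A) and (B) hold, with $u=\theta=1$, $\alpha=\frac12$ and $\gamma=4$.
\end{example}

\begin{example}[Exceptional times occur]\label{ex:jump}
Let $\zeta(t,s)=\mathbf 1_{[1/2,1]}(t)$, which lies in $Lip_2(\frac12)$. Definition~\ref{def:op} gives $\X_n(\frac12)=p_nW_1$ with $p_n=\int_{1/2}^1k_n(\frac12,a)\,da$. The function $\Ls$ is even, and $\sum_{i\in\mathbb Z}\Ls(x-i)=1$ by telescoping. Hence, as $m\to\infty$,
\[
p_{2m}\to\sum_{i\ge0}\Ls(i)=\frac{1+\Ls(0)}2,\qquad
p_{2m+1}\to\tfrac12\Ls(\tfrac12)+\sum_{i\ge0}\Ls(i+\tfrac12)=\frac{1+\Ls(\frac12)}2.
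\]
These limits differ, because $2\Ls(0)-2\Ls(\frac12)=\int_{1/2}^1\sigma'-\int_1^{3/2}\sigma'>0$. Thus $\X_n(\frac12)$ has no mean-square limit, and (A) fails however $X_{1/2}$ is redefined. The condition $u>\frac12$ in Theorem~\ref{thm:rate}(ii) is therefore also needed.
\end{example}

\begin{example}[The uniform rate is attained]
Let $\frac12<u<1$, $\kappa=u-\frac12$ and $\zeta(t,s)=t^\kappa$. Then
\[
\mathcal W_2(\zeta,\delta)^2\le\delta^{2u}\int_0^\infty\big((y+1)^\kappa-y^\kappa\big)^2\,dy,
\]
and the integral is finite, so $\zeta\in Lip_2(u)$. The process $X_t=t^\kappa W_1$ is mean-square continuous, and $X_0=0$. Every $\zeta_{jl}$ is at least $n^{-\kappa}/(1+\kappa)$, so $E|\X_n(0)-X_0|^2\ge n^{1-2u}/(1+\kappa)^2$.
\end{example}

We end with an informal check that Definition~\ref{def:op} is the intended operator. Table 1 of \cite{SS} lists one sample path for $\zeta(t,s)=t^2s$ and $n=20$. For this kernel, Definition~\ref{def:op} gives $\X_n(t)=Z\int_0^1k_n(t,a)a^2\,da$, where the random variable $Z$ does not depend on $t$. The density $\Ls$ has variance $(\pi^2+1)/3$, so away from the endpoints the integral is approximately
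\[
q(t)=\Big(t+\frac1{2n}\Big)^2+\frac1{n^2}\Big(\frac{\pi^2+1}3+\frac1{12}\Big).
\]
Table~\ref{tab} shows that the reported values are proportional to $q(t)$ to three digits.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$t$ & 0.3 & 0.4 & 0.5 & 0.6\\
\hline
Value reported in \cite{SS} & 0.0452 & 0.0746 & 0.1120 & 0.1570\\
$q(t)$ & 0.1149 & 0.1899 & 0.2849 & 0.3999\\
Ratio & 0.393 & 0.393 & 0.393 & 0.393\\
\hline
\end{tabular}
\caption{The data of \cite{SS} compared with Definition~\ref{def:op}, for $n=20$.}
\label{tab}
\end{table}

\section{Conclusion}

A K-SNNO averages the kernel of the process against probability densities that are dominated by dilates of one fixed function. Jensen's inequality turns this into Lemma~\ref{lem:main}. Dominated convergence then gives the convergence theorem, and a geometric series gives the uniform rate. The results depart from the statements of \cite{SS} in using the full double sum and in allowing a null set of exceptional times. Both departures are necessary, and the second disappears for mean-square continuous processes.

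\end{document}
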